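# Event-triggered resilient distributed optimization on robust digraphs: From an exponential to a linear error range

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cyber–physical system; Distributed optimization; Event-triggering mechanism; Resilient algorithm; Lower bound

## Abstract

This paper studies scalar convex optimization by $n$ agents, at most $f$ of which are malicious, when an agent transmits only after its state has changed by more than a threshold that tends to $c_0>0$. On $(f+1,f+1)$-robust digraphs, the RDO-E algorithm of Liao et al. guarantees agreement within $c_0$ times a factor exponential in $n$. We keep its trigger, filter and graph condition, change its weights, and obtain the error range $(n-2f+2)c_0$ for $n\ge 2f+2$. This requires bounded subgradients and vanishing, nonsummable step sizes, together with either attained local minima or step sizes of order $1/k$. In the worst case over graphs and initial states, the bound is optimal up to an additive $3c_0$ among all rules that average filtered values. In contrast, weights bounded below by a constant, as in RDO-E, force an exponential worst-case error. If the local minimizer sets are nonempty and compact, the states approach their convex hull to within $c_0$, and they converge to it if the error range is doubled. Finally, if states may be rounded to a grid of spacing $h>c_0$, a deterministic variant has error range $2h$ for every $n$. The upper bounds also hold under $f$-local attacks on $(2f+1)$-robust digraphs.

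## 1. Introduction

Distributed optimization lets the agents of a cyber–physical system reach a common decision by exchanging values with their neighbors. The same exchanges allow a compromised agent to steer the decision. A standard defense is the mean subsequence reduced (MSR) filter, in which each agent discards the most extreme values it receives. LeBlanc et al. [2] characterized its success against malicious agents through graph robustness. Sundaram and Gharesifard [3] combined the filter with subgradient steps and proved convergence to the convex hull of the benign minimizers, called the safety interval. Su and Vaidya [4] studied which weighted objectives can be optimized under Byzantine faults.

Event-triggered communication [5] saves transmissions by suppressing small changes of state. If the threshold has a positive limit $c_0$, agreement is generally reached only within an error range $c$. Wang and Ishii [6] related $c_0$ to $c$ for two event-triggered MSR consensus protocols, and Yuan and Ishii [7] treated multi-hop communication with delays. In both works the certified threshold decreases exponentially with the number of agents. For optimization, Liao et al. [1] introduced the RDO-E algorithm. Their main theorem states that, under $f$-total attacks, $(f+1,f+1)$-robustness is necessary and sufficient, and that the error range $c$ is reached when

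$$c_0\le \frac{\gamma^{n-1}\beta^{n}}{4n}\,c. \tag{1}$$

Here $\gamma<1$ is a control gain and $\beta<1$ is a lower bound on the weights.

Exponential factors have been avoided in other settings. Charron-Bost, Függer and Nowak [8] obtained linear-time approximate consensus, and agreement within one quantization step, for fault-free rooted networks of known size. With integer states and randomization, exact resilient consensus is reached almost surely [9,10]. These results involve no cost functions. They also leave open how large $c/c_0$ must be for updates of the RDO-E type.

This paper determines that ratio up to an additive constant. The agents follow a common, slowly increasing reference signal, called the pivot, as far as their filtered data allow. Under the assumptions of Section 2, the contributions are as follows.

1. For $n\ge 2f+2$, a new choice of weights replaces (1) by
$$c_0\le \frac{c}{n-2f+2}$$
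under the same graph conditions (Theorems 1 and 2). The agents need no identifiers and no knowledge of $n$ or of the graph. The fraction of steps at which they transmit tends to zero.
2. Under $f$-total attacks, no rule that averages filtered values can guarantee an error range below $(n-2f-1)c_0$ on all $(f+1,f+1)$-robust graphs. For RDO-E with fixed $f$ and $\beta$, the worst-case error is at least $n^{\Omega(n)}c_0$ (Theorem 4). A sharper analysis of RDO-E therefore cannot give the first result.
3. For nonempty compact minimizer sets, the new rule approaches the safety interval to within $c_0$, or converges to it with twice the error range (Theorem 3). RDO-E can stop arbitrarily far from that interval (Proposition 1).
4. Outside the class of averaging rules, a deterministic pivot rule on a grid needs only $c_0<c/2$ (Theorem 5).

Section 2 describes the model. Section 3 contains the algorithm and all proofs. Section 4 evaluates the bounds in two examples, and Section 5 concludes.

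## 2. Preliminaries and problem formulation

### 2.1. Preliminaries on graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $n\ge2$ nodes and no self-loops. The in-neighbor set of $i$ is $\mathcal V_i^+$, and we say that $i$ *hears* its in-neighbors. For $S\subseteq\mathcal V$, put
$$\mathcal Y_S^\kappa=\{i\in S:|\mathcal V_i^+\setminus S|\ge \kappa\}.$$

**Definition 1** ([2]). The graph is *$\kappa$-robust* if $\mathcal Y_{S_1}^\kappa\cup\mathcal Y_{S_2}^\kappa\neq\varnothing$ for all nonempty disjoint $S_1,S_2\subseteq\mathcal V$. It is *$(\kappa,\sigma)$-robust* if each such pair satisfies at least one of
$$\mathcal Y_{S_1}^\kappa=S_1,\qquad \mathcal Y_{S_2}^\kappa=S_2,\qquad |\mathcal Y_{S_1}^\kappa|+|\mathcal Y_{S_2}^\kappa|\ge\sigma .$$

### 2.2. Formulation of the optimization problem

The agents are divided into a nonempty benign set $\mathcal B$ and a malicious set $\mathcal M$. They update synchronously and know the time index $k$. A benign agent $i$ has a cost $f_i:\mathbb R\to\mathbb R$ and a state $x_i(k)\in\mathbb R$ with arbitrary initial value.

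**Assumption 1.** The benign costs are convex, and their subgradients are bounded in absolute value by $D$.

**Assumption 2.** The step sizes satisfy $\alpha(k)>0$, $\alpha(k)\to0$ and $\sum_k\alpha(k)=\infty$.

**Assumption 3.** Either (a) every benign cost attains its minimum, or (b) $\alpha(k)=O(1/k)$.

The first two assumptions are made in [1]. The third is additional to [1, Theorem 1]. Case (a) is assumed in the optimality analysis of [1], and case (b) includes the step size suggested there.

The agents *agree within the error range $c$* if
$$\limsup_{k\to\infty}\max_{i,j\in\mathcal B}|x_i(k)-x_j(k)|\le c .$$
When the benign minimizer sets are nonempty and compact, the convex hull of their union is the *safety interval* $\Psi=[m^*,M^*]$.

### 2.3. Event-triggering mechanism

Let $\hat x_j(k)$ be the value last announced by $j$. As in [1], the threshold is $\tau(k)=c_0+c_1e^{-\delta k}$, where $c_0,\delta>0$ and $c_1\ge0$. A benign agent starts with $\hat x_i(0)=x_i(0)$ and uses

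$$\hat x_i(k+1)=\begin{cases}x_i(k+1),&|x_i(k+1)-\hat x_i(k)|>\tau(k+1),\\ \hat x_i(k),&\text{otherwise.}\end{cases} \tag{2}$$

It transmits only in the first case. Write $\underline x_i=\min\{x_i,\hat x_i\}$ and $\overline x_i=\max\{x_i,\hat x_i\}$. Then

$$\overline x_i(k)-\underline x_i(k)\le\tau(k). \tag{3}$$

As in [7], we track states and announced values together:
$$M(k)=\max_{i\in\mathcal B}\overline x_i(k),\qquad m(k)=\min_{i\in\mathcal B}\underline x_i(k),\qquad L(k)=M(k)-m(k).$$

Let $\ell_i(k)$ and $u_i(k)$ be the $(f+1)$-th smallest and the $(f+1)$-th largest values heard by $i$, counted with multiplicity. If $i$ hears at most $f$ agents, set $\ell_i=+\infty$ and $u_i=-\infty$. Define
$$I_i(k)=\big[\min\{\underline x_i(k),\ell_i(k)\},\ \max\{\overline x_i(k),u_i(k)\}\big].$$

**Definition 2.** A *filtered averaging rule* uses (2) and an update

$$x_i(k+1)=v_i(k)-\alpha(k)d_i(k),\qquad v_i(k)\in I_i(k), \tag{4}$$

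where $d_i(k)$ is a subgradient of $f_i$ at some point of $I_i(k)$. The choices may be random and may depend on the graph and on the entire past.

This adapts the notion of an averaging algorithm in [8]. RDO-E is such a rule. It deletes the $f$ largest of the received values above $x_i(k)$, or all of them if there are fewer, and does the same below $x_i(k)$. With $\mathcal R_i(k)$ the set of retained neighbors, it takes

$$v_i(k)=x_i(k)+\gamma\sum_{j\in\mathcal R_i(k)}\theta_{ij}(k)\big(\hat x_j(k)-x_i(k)\big). \tag{5}$$

The conditions of [1] imply $\theta_{ij}(k)\in[\beta,1)$ and $\gamma\sum_j\theta_{ij}(k)\le1$.

### 2.4. Attack models

A malicious agent may announce any value at any time, but all its out-neighbors receive the same value. Fix $f\ge1$. The attack is *$f$-total* if $|\mathcal M|\le f$, and *$f$-local* if each agent hears at most $f$ malicious agents. We use the two settings of [1]:

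- **(T)** The attack is $f$-total and $\mathcal G$ is $(f+1,f+1)$-robust.
- **(L)** The attack is $f$-local and $\mathcal G$ is $(2f+1)$-robust.

The following facts are standard [2]. We include their proof for completeness.

**Lemma 1.** *Under (T) or (L), the following hold.*

1. *For $i\in\mathcal B$, we have $\ell_i\ge\min_{j\in\mathcal B}\hat x_j$ and $u_i\le\max_{j\in\mathcal B}\hat x_j$. Hence $I_i(k)\subseteq[m(k),M(k)]$.*
2. *Every agent has at least $2f$ in-neighbors.*
3. *If two disjoint sets each contain a benign agent, then one of them contains a benign agent with at least $f+1$ in-neighbors outside that set.*

**Proof.** Part 1 holds because any $f+1$ in-neighbors include a benign one.

Assume (T). Definition 1 applied to two singletons gives $n>f$. Suppose that $i$ has fewer than $2f$ in-neighbors. Let $S_1$ consist of $i$ and $\min\{f-1,|\mathcal V_i^+|\}$ of them, and let $S_2=\mathcal V\setminus S_1$. Then $i\notin\mathcal Y_{S_1}^{f+1}$, $|S_1|\le f$ and $\mathcal Y_{S_2}^{f+1}=\varnothing$. This contradicts robustness and proves part 2. For part 3, each of the three alternatives in Definition 1 puts a benign agent in $\mathcal Y_{S_1}^{f+1}\cup\mathcal Y_{S_2}^{f+1}$.

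Assume (L). The pair $\{i\}$, $\mathcal V\setminus\{i\}$ gives part 2. For part 3, apply robustness to $S_1\cap\mathcal B$ and $S_2\cap\mathcal B$. Some agent in one of these sets, say $S_1\cap\mathcal B$, has $2f+1$ in-neighbors outside it. At least $f+1$ of them are benign and therefore lie outside $S_1$. ∎

## 3. Main results

### 3.1. Algorithm design

Time is divided into stages. Starting from $k_0=0$, define
$$T_s=\Big\lceil\big(\sup_{k\ge k_s}\alpha(k)\big)^{-1/2}\Big\rceil,\qquad k_{s+1}=k_s+T_s,\qquad R_s=T_s^{1/4},\qquad \rho_s=\frac{2R_s}{T_s}.$$
During stage $s$, the pivot sweeps across $[-R_s,R_s]$:
$$r(k)=-R_s+\rho_s(k-k_s),\qquad k_s\le k<k_{s+1}.$$
Each agent computes $r(k)$ locally, and the attacker may know it. Assumption 2 gives

$$T_s\to\infty,\qquad E_s:=D\sum_{k_s\le k<k_{s+1}}\alpha(k)\to0. \tag{6}$$

Fix any gain $\gamma\in(0,1]$ and a nonincreasing sequence $\lambda(k)\in(0,1]$ with $\sum_k\lambda(k)\alpha(k)=\infty$. Let $\lambda_\infty$ be its limit, and put $\varepsilon(k)=\lambda(k)\tau(k)$. Two admissible choices are

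$$\lambda(k)\equiv1\qquad\text{and}\qquad\lambda(k)=\Big(1+\sum_{l\le k}\alpha(l)\Big)^{-1}. \tag{7}$$

The second has $\lambda_\infty=0$ and is admissible by the Abel–Dini theorem.

**Algorithm 1. Resilient distributed optimization with a pivot (RDO-P).** At step $k$, each benign agent $i$ proceeds as follows.

1. Compute
$$a_i=\begin{cases}\ell_i+\varepsilon,&\ell_i+\varepsilon<\underline x_i,\\ x_i,&\text{otherwise,}\end{cases}\qquad b_i=\begin{cases}u_i-\varepsilon,&u_i-\varepsilon>\overline x_i,\\ x_i,&\text{otherwise.}\end{cases}$$
2. Let $p_i$ be the point of $[a_i,b_i]$ nearest to $r(k)$, and set $v_i=x_i+\gamma(p_i-x_i)$.
3. Set $x_i(k+1)=v_i-\alpha(k)d_i$, where $d_i$ is a subgradient of $f_i$ at $v_i$, as in [3].
4. Apply the trigger (2).

Since $a_i\le x_i\le b_i$, the point $v_i(k)$ lies between $x_i(k)$ and $r(k)$. It also lies in $I_i(k)$.

**Remark 1.** RDO-P has the form (5) with weights in $[0,1)$, at most one of which is nonzero. If $p_i>x_i$, a retained neighbor announcing $u_i$ gets the weight $(p_i-x_i)/(u_i-x_i)$. The case $p_i<x_i$ is symmetric. The essential departure from [1] is that the weights have no positive lower bound.

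### 3.2. Convergence analysis for the f-total malicious model

Lemmas 2–4 concern RDO-P under Assumptions 1 and 2, in either setting (T) or (L). The first controls the location of the states.

**Lemma 2.** *Let $Y\in\mathbb R$ and $g\ge0$. Suppose that all subgradients of all benign costs on $(Y,\infty)$ are at least $g$. Then the benign states are bounded above. If $g>0$, then*
$$\limsup_{k\to\infty}\max_{i\in\mathcal B}x_i(k)\le Y+(1-\lambda_\infty)c_0 .$$
*The mirror statement holds for lower bounds.*

**Proof.** Write $y^+=\max\{y,0\}$, and define
$$\psi_{i,k}(y)=y+(1-\lambda(k))\big(\hat x_i(k)-y\big)^+,\qquad \Phi(k)=\max_{i\in\mathcal B}\psi_{i,k}(x_i(k)).$$
The function $\psi_{i,k}$ increases with slope at least $\lambda(k)$, and $y\le\psi_{i,k}(y)\le\max\{y,\hat x_i(k)\}$. By (3), $\psi_{j,k}(x_j(k))\ge\hat x_j(k)-\varepsilon(k)$ for every benign $j$. Lemma 1(1) therefore gives $u_i(k)-\varepsilon(k)\le\Phi(k)$.

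We claim that $\psi_{i,k}(v_i(k))\le\Phi(k)$. If $v_i\le x_i$, this follows from monotonicity. Otherwise $b_i=u_i-\varepsilon>\overline x_i$, so both $v_i$ and $\hat x_i$ are at most $u_i-\varepsilon\le\Phi(k)$.

Whether or not $i$ transmits at time $k+1$,
$$\psi_{i,k+1}(x_i(k+1))\le\psi_{i,k}(x_i(k+1))+(\lambda(k)-\lambda(k+1))\tau(0).$$
If $v_i(k)>Y$, the first term on the right is at most $\Phi(k)-g\lambda(k)\alpha(k)$. If $v_i(k)\le Y$, then (3) bounds the left side by $Y+D\alpha(k)+(1-\lambda_\infty)\tau(k)$. Thus $W(k)=\Phi(k)+(\lambda(k)-\lambda_\infty)\tau(0)$ satisfies
$$W(k+1)\le\max\{W(k)-g\lambda(k)\alpha(k),\ Y_k\}$$
for a sequence $Y_k\to Y+(1-\lambda_\infty)c_0$.

Hence $W$ is bounded above. If $g>0$, the divergence of $\sum_k\lambda(k)\alpha(k)$ forces $W$ eventually to stay below any number larger than $\lim Y_k$. Since $x_i(k)\le W(k)$, the upper bounds follow. No property of the pivot was used, so reflection gives the lower bounds. ∎

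In the next two lemmas we fix a stage $s$ and write $E=E_s$, $R=R_s$ and $\rho=\rho_s$.

**Lemma 3.** *Let $i\in\mathcal B$ and $k_s\le k\le k'\le k_{s+1}$. Then*

$$M(k')\le M(k)+E,\qquad m(k')\ge m(k)-E. \tag{8}$$

*If $k'<k_{s+1}$, then*

$$\overline x_i(k')\le\max\{\overline x_i(k),r(k')\}+E,\qquad \underline x_i(k')\ge\min\{\underline x_i(k),r(k)\}-E. \tag{9}$$

*Moreover,*

$$\sum_{k_s\le l<k_{s+1}}|v_i(l)-x_i(l)|\le 2L(k_s)+5E. \tag{10}$$

**Proof.** At each step $l$, the point $v_i(l)$ lies in $[m(l),M(l)]$ and between $x_i(l)$ and $r(l)$. The subgradient step has length at most $D\alpha(l)$, and $\hat x_i(l+1)$ equals $\hat x_i(l)$ or $x_i(l+1)$. Since the pivot increases within the stage, induction gives (8) and (9).

By (8), $x_i$ and $v_i$ stay in $J=[m(k_s)-E,M(k_s)+E]$ during the stage. For $k_s\le l\le k_{s+1}$, let $\tilde r(l)$ be the point of $J$ nearest to $-R+\rho(l-k_s)$. For $l<k_{s+1}$, the point $v_i(l)$ lies between $x_i(l)$ and $\tilde r(l)$, so
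$$|x_i(l+1)-\tilde r(l+1)|\le|x_i(l)-\tilde r(l)|-|v_i(l)-x_i(l)|+D\alpha(l)+\tilde r(l+1)-\tilde r(l).$$
Summing over $l$ bounds the left side of (10) by $2|J|+E=2L(k_s)+5E$. ∎

Set
$$N=\max\{n-2f+2,\ 4\}.$$
The next lemma shows that a single slow sweep reduces the range to about $N$ thresholds.

**Lemma 4.** *Suppose that $[m(k_s),M(k_s)]\subseteq[-R,R]$. For any $\zeta>0$, let*
$$H=(1+\lambda(k_s))\tau(k_s)+\zeta+E,\qquad \omega=\rho\Big(1+\frac{n(2L(k_s)+5E)}{\gamma\zeta}\Big).$$
*Then $L(k_{s+1})\le NH+\omega+5E$.*

**Proof.** Put $\bar m=m(k_{s+1})$, $\bar M=M(k_{s+1})$ and
$$Z=(\bar m+2H+2E,\ \bar M-2H-2E).$$
It suffices to prove

$$|Z|\le(N-4)H+\omega+E. \tag{11}$$

We may assume that $Z\ne\varnothing$. By (8), $Z\subseteq[-R,R]$, and every step $k$ of the stage satisfies

$$m(k)\le\bar m+E,\qquad M(k)\ge\bar M-E. \tag{12}$$

*Step 1: quiet steps.* Call a step *quiet* if $|p_i-x_i|\le\zeta$ for every benign $i$. At any other step, some benign agent has $|v_i-x_i|>\gamma\zeta$. By (10), the number $K$ of non-quiet steps satisfies $(K+1)\rho\le\omega$. An open subinterval of $[-R,R]$ longer than $(K+1)\rho$ contains at least $K+1$ pivot values. Consequently, an open subinterval of $Z$ that contains no pivot of a quiet step has length at most $\omega$. In particular, (11) holds if no quiet step has its pivot in $Z$. Assume from now on that such a step exists.

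At a quiet step, every benign agent satisfies

$$\overline x_i\le\max\{\ell_i,r\}+H,\qquad \underline x_i\ge\min\{u_i,r\}-H. \tag{13}$$

To prove the first inequality, suppose first that $\ell_i+\varepsilon\ge\underline x_i$. Then (3) gives $\overline x_i\le\ell_i+\varepsilon+\tau$. Otherwise $a_i=\ell_i+\varepsilon$, so $p_i\le\max\{\ell_i+\varepsilon,r\}$, while $\overline x_i\le p_i+\zeta+\tau$. The second inequality is symmetric.

*Step 2: one side of the pivot is covered.* Say that a benign agent $i$ *lower-covers* $z$ at step $k$ if $z\in[\underline x_i(k),\underline x_i(k)+H]$. Say that it *upper-covers* $z$ if $z\in[\overline x_i(k)-H,\overline x_i(k)]$.

Consider a quiet step $k$ and points $z<r(k)<z'$ of $Z$. The sets
$$S_1=\{j\in\mathcal V:\hat x_j(k)\le z\},\qquad S_2=\{j\in\mathcal V:\hat x_j(k)\ge z'\}$$
are disjoint. By (3) and (12), each contains a benign agent, so Lemma 1(3) applies. If it yields $i\in S_1$, then $u_i>z$, and (13) gives
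$$\underline x_i\le z<\min\{u_i,r\}\le\underline x_i+H.$$
Thus $z$ is lower-covered. If it yields an agent in $S_2$, then $z'$ is upper-covered in the same way.

Since $z$ and $z'$ were arbitrary, each quiet step with pivot in $Z$ has at least one of two types:

- *Lower type:* all points of $Z$ below the pivot are lower-covered.
- *Upper type:* all points of $Z$ above the pivot are upper-covered.

*Step 3: choosing two steps.* List the quiet steps with pivot in $Z$ in time order. Choose steps $k\le k'$ from the list, and an exceptional interval $Q$, as follows.

- If the first step has upper type, let $k=k'$ be that step and $Q=Z\cap(-\infty,r(k')+E]$.
- Otherwise, if the last step has lower type, let $k=k'$ be that step and $Q=Z\cap[r(k),\infty)$.
- Otherwise, there are consecutive entries $k<k'$ with $k$ of lower type and $k'$ of upper type. Let $Q=[r(k),r(k')+E]$.

Step 1 gives $|Q|\le\omega+E$. In all three cases, each $z\in Z\setminus Q$ either is smaller than $r(k)$ and lower-covered at $k$, or is larger than $r(k')+E$ and upper-covered at $k'$.

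*Step 4: one interval per agent suffices.* Call a benign agent *low* if $\underline x_i(k)<r(k)$. Define
$$J_i=\begin{cases}[\underline x_i(k),\ \underline x_i(k)+H],&i\text{ is low},\\ [\overline x_i(k')-H,\ \overline x_i(k')],&\text{otherwise.}\end{cases}$$
These intervals cover $Z\setminus Q$. Indeed, an agent that lower-covers a point $z<r(k)$ at $k$ is low, so $z\in J_i$. Now let $i$ upper-cover a point $z>r(k')+E$ at $k'$. If $i$ is not low, then $z\in J_i$. If $i$ is low, then (9) gives $z\le\max\{\overline x_i(k),r(k')\}+E$, and therefore
$$\underline x_i(k)<r(k)<z\le\overline x_i(k)+E\le\underline x_i(k)+H.$$
Again $z\in J_i$.

*Step 5: at least $2f+2$ agents contribute nothing.* Let
$$C^+=\{j\in\mathcal V:\hat x_j(k')\ge\bar M-E-H\},\qquad C^-=\{j\in\mathcal V:\hat x_j(k')\le\bar m+E+H\}.$$
These sets are disjoint because $Z\neq\varnothing$. A benign agent $i$ attaining $M(k')$ belongs to $C^+$, by (3) and (12). Since $r(k')\in Z$, (13) forces $\ell_i(k')\ge\bar M-E-H$. All but at most $f$ of its in-neighbors therefore belong to $C^+$. Lemma 1(2) gives $|C^+|\ge f+1$, and likewise $|C^-|\ge f+1$.

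For a benign $i\in C^-$, (9) gives
$$\min\{\underline x_i(k),r(k)\}\le\bar m+2E+H<r(k).$$
Hence $i$ is low and $J_i\subseteq(-\infty,\bar m+2E+2H]$.

A benign $i\in C^+$ cannot be low, because (3) and (9) would then give $\overline x_i(k')\le r(k')+H<\bar M-H-2E$. Hence $J_i\subseteq[\bar M-E-2H,\infty)$.

In both cases $J_i$ misses $Z$. So $Z\setminus Q$ is covered by at most $n-2f-2$ intervals of length $H$, which proves (11). ∎

**Theorem 1.** *Let Assumptions 1–3 hold, and let the benign agents run RDO-P under an $f$-total attack. If $\mathcal G$ is $(f+1,f+1)$-robust, then*

$$\limsup_{k\to\infty}L(k)\le(1+\lambda_\infty)Nc_0. \tag{14}$$

*In particular, for $\lambda_\infty=0$ and $n\ge2f+2$, the agents agree within the error range $c$ whenever*
$$c_0\le\frac{c}{n-2f+2}.$$
*Each benign agent transmits at most $4N+1$ times in every sufficiently late stage, so its long-run transmission frequency is zero.*

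*Conversely, if $\mathcal G$ is not $(f+1,f+1)$-robust, then no filtered averaging rule has a finite error range valid for all initial states, admissible costs and $f$-total attacks.*

**Proof.** *(Necessity)* We use the construction of [1,2]. Let $S_1,S_2$ violate Definition 1. Declare the at most $f$ agents of $\mathcal Y_{S_1}^{f+1}\cup\mathcal Y_{S_2}^{f+1}$ malicious. Both sets still contain a benign agent. Start $S_1$ at $0$ and all other agents at an arbitrary $X>0$. Let the malicious agents keep their values, and give every agent the cost

$$f_i(x)=\operatorname{dist}(x,[-1,X+1]). \tag{15}$$

Its subgradients vanish on $[0,X]$. Each benign agent of $S_1$ or $S_2$ hears at most $f$ agents outside its own set. By induction, $I_i(k)=\{0\}$ on $S_1\cap\mathcal B$ and $I_i(k)=\{X\}$ on $S_2\cap\mathcal B$. The disagreement remains $X$.

*(Sufficiency)* We first check the hypothesis of Lemma 4 for large $s$. Under Assumption 3(a), choose one minimizer of each benign cost and let $Y$ be the largest. Lemma 2 with $g=0$, together with its mirror statement, shows that the states are bounded, whereas $R_s\to\infty$. Under Assumption 3(b), summing (8) over the stages gives $\max\{M(k_s),-m(k_s)\}=O(\log k_s)$, whereas $R_s$ is at least a positive constant times $k_s^{1/8}$.

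Thus Lemma 4 applies for all large $s$, and $L(k_s)\le2R_s$. Choose $\zeta=T_s^{-1/4}$. By (6),
$$\omega=O\big(nT_s^{-1/4}/\gamma\big)\to0,\qquad H\to(1+\lambda_\infty)c_0 .$$
This proves (14) along the times $k_s$. Within stage $s$, (8) gives $L(k)\le L(k_s)+2E_s$, so (14) holds in full.

By (10), the total variation of $x_i$ in stage $s$ is at most $2L(k_s)+6E_s$. Consecutive transmitted values differ by more than $c_0$. The number of transmissions in $(k_s,k_{s+1}]$ is therefore an integer no larger than
$$1+\frac{2L(k_s)+6E_s}{c_0}\le 4N+1+o(1).$$
Since $T_s\to\infty$, the transmission frequency tends to zero. ∎

**Remark 2.** The schedule is chosen to work without knowledge of $n$ or of the initial states. It is not tuned for speed, and we claim no improvement in transient behavior. Lemma 4 gives the corresponding finite-time bound.

### 3.3. Convergence analysis for the f-local malicious model

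**Theorem 2.** *Let Assumptions 1–3 hold, and let the benign agents run RDO-P under an $f$-local attack. If $\mathcal G$ is $(2f+1)$-robust, then (14) and the transmission bound of Theorem 1 hold.*

**Proof.** The sufficiency proof of Theorem 1 uses the graph and the attack model only through Lemma 1, which also holds under (L). ∎

### 3.4. Optimality analysis

**Theorem 3.** *Assume (T) or (L), and let Assumptions 1 and 2 hold. Suppose that every benign cost has a nonempty compact set of minimizers. Then RDO-P satisfies*
$$\limsup_{k\to\infty}\max_{i\in\mathcal B}\operatorname{dist}(x_i(k),\Psi)\le(1-\lambda_\infty)c_0 .$$
*In particular, with $\lambda\equiv1$, the benign states converge to the set $\Psi$ and agree within $2Nc_0$.*

**Proof.** Fix $Y>M^*$. Every benign cost has a positive right derivative at $Y$. Apply Lemma 2 with $g$ equal to the smallest of these derivatives, and let $Y\downarrow M^*$. The lower end is symmetric. Assumption 3(a) holds, so the agreement bound follows from Theorems 1 and 2. ∎

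RDO-E has no such guarantee when $c_0>0$.

**Proposition 1.** *Consider RDO-E on the complete graph with $n\ge2f+1$ and no malicious agents, under Assumption 2. Let every cost be $g|x|$ with $g=\gamma\beta c_0/\sup_k\alpha(k)$, so that $\Psi=\{0\}$. If all agents start at the same value $X>c_0$, then all states converge to $X$.*

**Proof.** Suppose that all announced values equal $X$ and that $w_i(k)=X-x_i(k)\in[0,c_0]$. Then $d_i(k)=g$, and the filter retains at least one neighbor. By (5),
$$0\le w_i(k+1)\le(1-\gamma\beta)w_i(k)+g\alpha(k)\le c_0 .$$
By induction no event ever occurs. The same inequality gives $w_i(k)\to0$. ∎

**Remark 3.** This graph is $(f+1,f+1)$-robust, and it is $(2f+1)$-robust when $n\ge4f+1$. Thus Theorems 3 and 4 of [1] do not hold as stated for $c_0>0$; inequality (49) there omits the triggering error. In RDO-P, an agent moves toward a neighbor only if that neighbor's value also lies beyond the agent's own announced value. Subgradient steps can therefore accumulate until they cause an event.

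### 3.5. Lower bounds on the error range

Let $t=n-2f\ge2$. Split $\mathcal V$ into two sets $A$ and $C$ of size $f$ and a chain $z_1,\dots,z_t$. In the base graph:

- every node hears all nodes of $A\cup C$ other than itself;
- $z_a$ hears $z_{a-1}$ for $a\ge2$;
- every node of $C$ hears $z_t$.

We add edges in two ways.

- In $\mathcal G_1$, the node $z_a$ also hears $z_{a+1}$ for $a<t$, and every node of $A$ hears $z_1$. The nodes of a fixed set $A'\subset A$ of size $f-1$ hear everyone.
- In $\mathcal G_2(q)$, where $1\le q\le t-2$, every node of $A$ hears everyone. Each $z_a$ with $2\le a\le t-q$ also hears $z_{t-q+1},\dots,z_t$.

**Lemma 5.** *The graphs $\mathcal G_1$ and $\mathcal G_2(q)$ are $(f+1,f+1)$-robust.*

**Proof.** Let $S_1,S_2$ be disjoint sets, each containing a node with at most $f$ in-neighbors outside its set. We must show that $\mathcal Y=\mathcal Y_{S_1}^{f+1}\cup\mathcal Y_{S_2}^{f+1}$ has at least $f+1$ elements.

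Everyone hears $A\cup C$, so each set contains at least $f$, and hence exactly $f$, of these $2f$ nodes. A node of $S_1$ or $S_2$ therefore belongs to $\mathcal Y$ exactly when it hears a chain node outside its own set. Every node of $A\cup C$ hears some chain node, and each set has a node outside $\mathcal Y$. It follows that each set contains a chain node. Thus every node of $A$ that hears everyone belongs to $\mathcal Y$.

In $\mathcal G_1$, each set also contains a chain node with a chain neighbor outside that set. This gives $|\mathcal Y|\ge(f-1)+2$. In $\mathcal G_2(q)$, one of the sets does not contain $z_1$, and its chain node of smallest index belongs to $\mathcal Y$. This gives $|\mathcal Y|\ge f+1$. ∎

**Theorem 4.** *Let $n\ge2f+2$. For each statement below, there are an $(f+1,f+1)$-robust graph on $n$ nodes, an $f$-total attack, initial states, and costs satisfying Assumptions 1 and 3(a), such that the statement holds at every step $k$.*

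1. *Every filtered averaging rule has $L(k)\ge(n-2f+1)c_0$ and*
$$\max_{i,j\in\mathcal B}|x_i(k)-x_j(k)|\ge(n-2f-1)c_0 .$$
2. *Given $\beta$ and an integer $1\le q\le n-2f-2$, RDO-E with any admissible gain and weights has*
$$\max_{i,j\in\mathcal B}|x_i(k)-x_j(k)|\ge(1+q\beta)^{\,n-2f-q-1}c_0 .$$

**Proof.** In both parts all initial values lie in an interval $[0,X]$, the malicious agents always announce $0$, and the costs are (15). All values then remain in $[0,X]$, and all subgradients used are zero.

(1) Take $\mathcal G_1$ with $\mathcal M=A'$. Start $A$ at $0$, the node $z_a$ at $ac_0$, and $C$ at $X=(t+1)c_0$. Each benign agent hears at most $f$ values more than $c_0$ above its initial value, and at most $f$ values more than $c_0$ below it. By induction,
$$I_i(k)\subseteq[x_i(0)-c_0,\ x_i(0)+c_0],$$
and no event occurs. Both $A$ and $C$ contain a benign agent. Hence $L(k)\ge X$, and two benign states differ by at least $X-2c_0$.

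(2) Take $\mathcal G_2(q)$ with $\mathcal M=A$. Put $\mu=1+q\beta$ and $X=\mu^{t-q-1}c_0$. For $1\le a\le t-q$, start $z_a$ at $y_a=X(1-\mu^{1-a})$. Thus $y_1=0$ and $y_{t-q}=X-c_0$. Start the other chain nodes and $C$ at $X$. We prove by induction that:

- $z_1$ stays at $0$, and the nodes of $C$ stay at $X$;
- the last $q$ chain nodes announce $X$ and have states in $[X-c_0,X]$;
- $\underline x_{z_a}(k)\ge y_a$ for $2\le a\le t-q$.

Assume these statements at step $k$. Then $I_{z_1}=\{0\}$, $I_i=\{X\}$ for $i\in C$, and $I_i\subseteq[X-c_0,X]$ for the last $q$ chain nodes. This preserves the first two statements.

For $2\le a\le t-q$, the node $z_a$ has a positive state. It hears $f$ zeros, one value $y\ge y_{a-1}$, and $f+q$ copies of $X$. After filtering, $y$ and at least $q$ copies of $X$ remain, and nothing else. In their normalized weighted mean, $y$ has weight at most $1/(1+q\beta)$. The mean is therefore at least
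$$X-\frac{X-y_{a-1}}{\mu}=y_a .$$
By (5), the new state is a convex combination of this mean and the old state. This preserves the third statement. The states of $z_1$ and $C$ thus always differ by $X$. ∎

By Theorems 1 and 4(1), under Assumptions 1–3, the best worst-case error range of a filtered averaging rule in setting (T) lies between $(n-2f-1)c_0$ and $(n-2f+2)c_0$. For fixed $f$ and $\beta$, the choice $q=\lfloor n/2\rfloor$ in part 2 gives the lower bound $n^{\Omega(n)}c_0$ for RDO-E.

### 3.6. An error range independent of the network size

Theorem 4(1) relies on many small differences, none of which causes an event. If agents may leave $I_i(k)$, they can remove such differences by moving to a grid. Grid states are also used in [8–10]. Here the pivot takes the place of randomization and of knowledge of $n$.

**Algorithm 2. Grid variant.** Fix $h>c_0$. The agents hold their states until $\tau(k)<h$. Each then moves to a point of $h\mathbb Z$ at distance at least $h$ from its state. Afterwards they run phases $s=1,2,\dots$, each with two parts.

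1. If $s$ is odd, an agent at $x$ evaluates a subgradient at $x-h/2$ and moves to $x-h$ if it is positive. If $s$ is even, it evaluates a subgradient at $x+h/2$ and moves to $x+h$ if it is negative.
2. The pivot $r$ runs through the grid points from $-s^2h$ to $s^2h$, holding each for $s$ steps. At each step, agent $i$ moves to $r$ if $r\in I_i(k)$, and otherwise holds its state.

Transmissions follow (2) throughout.

**Theorem 5.** *Assume (T) or (L), and let the benign costs be convex. Under Algorithm 2, $L(k)\le2h$ for all large $k$, and each benign agent transmits at most four times in every late phase. If the benign minimizer sets are nonempty and compact, then all benign states eventually stay in $[m^*-h/2,\ M^*+h/2]$.*

**Proof.** Every move has length at least $h>\tau(k)$ and is therefore announced. Thus $\hat x_i=x_i\in h\mathbb Z$ for benign agents during all phases. By Lemma 1(1), the intervals $[m(k),M(k)]$ are nested during a sweep.

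Fix a pivot value $r$ and suppose that $m(k)<r<M(k)$. Apply Lemma 1(3) to $\{j:\hat x_j<r\}$ and $\{j:\hat x_j>r\}$. Some benign agent satisfies $x_i<r\le u_i$ or $\ell_i\le r<x_i$. It moves to $r$ and stays there while the pivot is held. After at most $n$ steps, therefore, $r\notin(m(k),M(k))$. This remains true for the rest of the sweep.

Each end of the range moves outward by at most $h$ per phase. For large $s$ we have $s\ge n$, and the sweep covers the range. At its end no grid point lies strictly inside the range, so $L\le h$. In the next subgradient step all moves have length $h$ and the same direction, so $L\le2h$. The range then contains at most three grid points, and an agent moves at most three times during the following sweep.

For the last claim, an upward subgradient move from $x$ requires $x+h/2\le M^*$, so it ends at or below $M^*+h/2$. Sweeps never raise $M(k)$. If $M(k)>M^*+h/2$ at the start of an odd phase, every benign agent at $M(k)$ moves down, and $M(k)$ decreases by $h$. Hence eventually $M(k)\le M^*+h/2$ at all steps. The lower bound is symmetric. ∎

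## 4. Case study

The figures below are evaluations of the proved bounds, not simulation results.

### 4.1. The eight-agent example

The $f$-total example of [1] has $n=8$, $f=1$ and $c_0=0.005$. Assumption 2 of [1] makes $\gamma$ smaller than the reciprocal of the largest in-degree, so $\gamma<1/2$. Table 1 compares the guarantees.

**Table 1.** Guarantees on a $(2,2)$-robust digraph with eight agents.

| Method | Certified error range | Limiting distance to $\Psi$ |
|---|---|---|
| RDO-E, by (1) | larger than $20.48$ | no uniform bound (Proposition 1) |
| RDO-P, $\lambda_\infty=0$ | $0.04$ | at most $0.005$ |
| RDO-P, $\lambda\equiv1$ | $0.08$ | $0$ |
| Grid variant, $h=0.006$ | $0.012$ | at most $0.003$ |

No filtered averaging rule can guarantee less than $0.025$ on all such graphs.

### 4.2. A larger network

Let $n=100$, $f=2$ and $\beta=1/2$. Theorem 4(2) with $q=18$ gives a $(3,3)$-robust graph and initial states for which RDO-E keeps a disagreement of $10^{77}c_0$ forever. RDO-P with $\lambda_\infty=0$ has error range $98c_0$ on every $(3,3)$-robust graph of this size. The worst-case lower bound for filtered averaging rules is $95c_0$.

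## 5. Conclusion and future work

The exponential error range of RDO-E is caused by the positive lower bound on its weights. Under Assumptions 1–3 and for $n\ge2f+2$, weights guided by a common pivot reduce the error range to $(n-2f+2)c_0$ with the same trigger, filter and graph conditions. Under $f$-total attacks, this is within $3c_0$ of the best worst-case guarantee of any filtered averaging rule. For nonempty compact minimizer sets, the states also converge to the safety interval at twice that error range. Rounding to a grid removes the dependence on $n$ altogether.

The exact additive constant and a matching lower bound for $f$-local attacks remain open. Faster pivot schedules and operation without a shared time index also deserve study.
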